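\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathbb{H}_{\mathcal S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cone}{cone}
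\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Quaternion Non-negative Matrix Factorization:\\ generic uniqueness and a sharp polarization threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how much polarization makes quaternion non-negative matrix factorization (QNMF) unique when the sources never vanish.
Flamant, Miron and Brie showed that each source must be fully polarized in some spectral band. They gave a sufficient condition for two sources and conjectured that such conditions exist for any number $P$ of sources.
We prove two results.
With pure pixels, their necessary condition is generically sufficient for every $P$, provided that no band contains more than three fully polarized sources. This follows from a counting condition on arbitrary polarization patterns, whose constant is optimal.
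Without pure pixels, we consider random sources, each fully polarized in $L$ bands of its own. For large $P$, we find the sharp threshold on $L$ for uniqueness at every level of pixel purity down to the sufficiently scattered condition.
The threshold equals $2P$ under that condition alone. It falls to a single band per source once the purity is larger by an explicit constant factor.
Neither result needs two sources to be fully polarized in the same band.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{olarized} light can distinguish materials whose intensity spectra are alike.
Spectro-polarimetric imaging exploits this by recording four Stokes parameters in each of $M$ spectral bands and $N$ pixels.
To unmix such data, Flamant, Miron and Brie \cite{FMB} introduced quaternion non-negative matrix factorization (QNMF).
It writes the data as $\bX=\bW\bH$, where the $P$ columns of $\bW$ hold the Stokes parameters of the sources and $\bH$ holds their non-negative activations.
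The factors can be interpreted physically only if they are unique, up to scaling and ordering.

For ordinary non-negative matrix factorization (NMF), uniqueness requires zeros in both factors \cite{Laurberg}.
It holds under separability assumptions \cite{DS,Laurberg} and when both factors are sufficiently scattered \cite{HSS}.
Since spectra seldom vanish, one usually adds a minimum volume criterion. This criterion identifies the factors when the activations are sufficiently scattered \cite{Fu}, or when their pixel purity exceeds $1/\sqrt{P-1}$ \cite{Lin}.
Rigidity theory gives further information on local uniqueness of NMF \cite{KK} and on size-two positive semidefinite factorizations of rank-three matrices \cite{DHKM}.

In QNMF, fully polarized entries can take the place of zeros.
For non-vanishing sources, \cite[Prop.~3]{FMB} gives a sufficient uniqueness condition when $P=2$, and \cite[Prop.~4]{FMB} gives a necessary one for all $P$.
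The same paper conjectures that sufficient conditions without zeros in $\bW$ exist for all $P$.
Pan and Ng \cite{PanNg} later proved uniqueness in a separable model, where the sources are required to be columns of $\bX$. This does not exclude other QNMFs of the same data.
We know of no published sufficient condition for QNMF itself with three or more non-vanishing sources.

We make two main contributions.
First, Theorem~\ref{thm:generic} gives a sufficient condition for generic uniqueness with pure pixels, for every $P$. It answers the conjecture, and can be met with one fully polarized entry per source, which is the least possible.
Second, Theorem~\ref{thm:threshold} removes the pure pixel assumption. In a random model, it gives the asymptotically exact trade-off between the number of fully polarized entries and the purity of the activations.
Both results concern global uniqueness among all QNMFs with $P$ sources, with no additional criterion.

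Section~\ref{sec:prelim} sets the notation.
Sections~\ref{sec:pure} and~\ref{sec:mixed} treat activations with and without pure pixels, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sub:patterns} describes the sources, Section~\ref{sub:admissible} the ambiguities of QNMF, and Section~\ref{sub:activations} the conditions on activations.
We write $\one$ for the all-ones vector, $e_p$ for the canonical vectors and $\Pi$ for the orthogonal projection onto $\one^\perp$.
The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $t_{-p}$ is the vector $t$ without its $p$th coordinate.

\subsection{Non-negative quaternions and polarization patterns}\label{sub:patterns}

We identify pure quaternions with vectors of $\R^3$. Admissible Stokes parameters form the cone $\HS=\{w\in\mathbb H: |\im w|\le\re w\}$.
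A QNMF is a product $\bX=\bW\bH$ with $\bW\in\HS^{M\times P}$ and $\bH\in\R_+^{P\times N}$. As in \cite{FMB}, we write
\[
 w_{mp}=I_{mp}(1+\Phi_{mp}\bm\mu_{mp}),
\]
with intensity $I_{mp}$, degree of polarization $\Phi_{mp}\in[0,1]$ and unit axis $\bm\mu_{mp}\in\R^3$.
The entry is \emph{fully polarized} if $\Phi_{mp}=1$.
The true sources are always assumed non-vanishing, that is, $I_{mp}>0$. Competing factorizations may have zeros.

We use two elementary properties. First,
\begin{equation}\label{eq:halfspace}
 \re w-\ip{\bm\nu,\im w}\ge0\qquad\text{for all }w\in\HS\text{ and all unit }\bm\nu\in\R^3 .
\end{equation}
Second, a fully polarized $w$ spans an \emph{extreme ray}: if $w$ is a sum of elements of $\HS$, each of them is a non-negative multiple of $w$. This is the equality case of the triangle inequality.

The \emph{polarization pattern} of $\bW$ is the family of sets $F_p=\{m:\Phi_{mp}=1\}$.
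Let $d_m$ be the number of sources that are fully polarized in band $m$.
For a given pattern, ``almost every'' refers to the product of Lebesgue measure for the intensities, surface measure for the vectors $\Phi_{mp}\bm\mu_{mp}$ on the unit sphere, and Lebesgue measure for those in the open unit ball.

\subsection{Admissible transformations}\label{sub:admissible}

A QNMF is \emph{essentially unique} if every QNMF of $\bX$ with $P$ sources is obtained from it by permuting and positively rescaling the sources.
View $\bW$ as a real $4M\times P$ matrix and set
\[
 \cK=\{t\in\R^P:\bW t\in\HS^M\}.
\]
If $\cK$ contains no line, then $\bW$ has rank $P$.
When $\bW$ and $\bH$ have rank $P$, every other QNMF has the form $(\bW\bT,\bS\bH)$, with $\bT$ real and $\bS=\bT^{-1}$.
The columns of $\bT$ must lie in $\cK$, and the rows of $\bS$ must be non-negative on the cone $\cone(\bH)$ generated by the columns of $\bH$.
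We call such a $\bT$ \emph{admissible}.
Essential uniqueness then means that every admissible $\bT$ is \emph{monomial}, that is, a permutation matrix times a positive diagonal matrix.

By \cite[Prop.~4]{FMB}, essential uniqueness implies that, for all $p\ne q$,
\begin{align}
 &\text{some band $m$ has $\Phi_{mp}=1$ and $\Phi_{mq}\bm\mu_{mq}\ne\bm\mu_{mp}$},\tag{A1}\label{A1}\\
 &\text{some column $h$ of $\bH$ has $h_p=0$ and $h_q>0$}.\tag{A2}\label{A2}
\end{align}

\subsection{Pixel purity and scattering}\label{sub:activations}

The matrix $\bH$ has \emph{pure pixels} if $\cone(\bH)=\R_+^P$. In that case $\bS\ge0$ for every admissible $\bT$.
It is \emph{sufficiently scattered} \cite{HSS} if $\bH^\top y\ge0$ implies $\|y\|\le\one^\top y$, with equality only for multiples of the $e_p$.
Following \cite{Lin}, it has \emph{purity at least} $\gamma$ if $\cone(\bH)$ contains
\[
 \cR_\gamma=\{h\in\R_+^P:\|h\|\le\gamma\,\one^\top h\}.
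\]
The dual cone of $\cR_{1/\sqrt{P-1}}$ is $\{y:\|y\|\le\one^\top y\}$, so sufficiently scattered matrices have purity at least $1/\sqrt{P-1}$.

For $1/\sqrt{P-1}\le\gamma\le1$, let $\mathcal H_\gamma$ be the class of sufficiently scattered matrices of purity at least $\gamma$, with any number of columns.
The smallest $\gamma$ gives all sufficiently scattered matrices, and $\gamma=1$ gives those with pure pixels. All these matrices have rank $P$.

\section{Uniqueness conditions with pure pixels}\label{sec:pure}

How far are \eqref{A1} and \eqref{A2} from being sufficient?
Section~\ref{sub:two} answers this for two sources, where \eqref{A2} is exactly the pure pixel condition.
Section~\ref{sub:general} treats any number of sources, and Section~\ref{sub:sharp} examines the hypotheses.

\subsection{Two sources case}\label{sub:two}

The sufficient condition of \cite[Prop.~3]{FMB} adds two inequalities between intensities to \eqref{A1} and \eqref{A2}. They can be dropped.

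\begin{proposition}\label{prop:two}
For $P=2$, the QNMF is essentially unique if and only if \eqref{A1} and \eqref{A2} hold.
\end{proposition}
\begin{proof}
Only sufficiency needs a proof. Both factors have rank two, so any other QNMF gives $\bW=\widetilde\bW\bS$ with $\bS\ge0$ invertible.
Suppose that column $p$ of $\bS$ has two positive entries, and take $m$ from \eqref{A1}.
By extremality, $\widetilde w_{m1}$ and $\widetilde w_{m2}$ lie on the ray of $w_{mp}$. Then so does $w_{mq}$, contrary to \eqref{A1}.
Hence $\bS$ is monomial.
\end{proof}

\subsection{General case $(P\ge2)$}\label{sub:general}

For larger $P$, extremality no longer gives an immediate contradiction. It does impose equations on $\bW$, and these can be counted.

\begin{theorem}[Sufficient condition for generic uniqueness]\label{thm:generic}
Fix a polarization pattern such that
\begin{equation}\tag{B}\label{B}
 \sum_{m\in F_p}\frac1{d_m}>\frac14\qquad\text{for every source }p.
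\end{equation}
Then, for almost every $\bW$ with this pattern, the QNMF $\bX=\bW\bH$ is essentially unique for every $\bH$ with pure pixels.

If the sums in \eqref{B} all exceed $1/3$, the same holds for every fixed choice of positive intensities and almost every choice of the vectors $\Phi_{mp}\bm\mu_{mp}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

In words, let each band share one unit equally among the sources that are fully polarized in it. It suffices that every source receives more than a quarter.
When all entries are fully polarized, as in the unmixing experiment of \cite{FMB}, the condition reads $P<4M$.
At the other extreme, it meets the necessary condition.

\begin{corollary}\label{cor:iff}
Fix a pattern with $d_m\le3$ for all $m$. For almost every $\bW$ with this pattern and every $\bH$ with pure pixels, the QNMF is essentially unique if and only if each source is fully polarized in at least one band.
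\end{corollary}
\begin{proof}
If no $F_p$ is empty, each sum in \eqref{B} is at least $1/3$. Otherwise \eqref{A1} fails.
\end{proof}

\subsection{Sharpness of the hypotheses}\label{sub:sharp}

An exceptional set is unavoidable already for $P=M=3$.
Take $w_{mm}=2+2\bm i$ and $w_{mp}=2+\bm i$ for $m\ne p$. Then \eqref{A1} and \eqref{B} hold.
Yet $\bW=\widetilde\bW(\one\one^\top-\Id)$ with $\widetilde w_{mm}=1$ and $\widetilde w_{mp}=1+\bm i$ for $m\neq p$, so no $\bH$ gives uniqueness.
The constant in \eqref{B} cannot be improved either.

\begin{proposition}
For every $L\ge1$, there is a pattern with $P=8L$ sources in which all the sums in \eqref{B} equal $1/4$, and for which a non-empty open set of matrices $\bW$ gives a non-unique QNMF for every $\bH$.
\end{proposition}
\begin{proof}
Take $M=2L$ and
\[
 \bW=\begin{bmatrix}\bU_1&\bV_1\\ \bV_2&\bU_2\end{bmatrix},
\]
with blocks of size $L\times4L$, where the fully polarized entries are those of $\bU_1$ and $\bU_2$.
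As real matrices the blocks are square. If the $\bU_i$ are invertible, put $\bB_i=\bU_i^{-1}\bV_i$. Then
\[
 \bW=\begin{bmatrix}\bU_1&0\\0&\bU_2\end{bmatrix}\begin{bmatrix}\Id&\bB_1\\ \bB_2&\Id\end{bmatrix}.
\]
The set where the $\bU_i$ are invertible and the $\bB_i$ are entrywise positive is open.
It is non-empty, because a positive combination of fully polarized quaternions that span $\mathbb H$ is interior to $\HS$.
On this set the display yields a second QNMF, whose sources have zeros.
\end{proof}

\section{Uniqueness conditions without pure pixels}\label{sec:mixed}

We now allow mixed activations.
Section~\ref{sub:criteria} gives two deterministic criteria.
Section~\ref{sub:threshold} uses them to find the number of fully polarized bands that each level of purity requires.

\subsection{Two criteria based on a trace}\label{sub:criteria}

The first criterion is the theorem of Huang, Sidiropoulos and Swami \cite{HSS}, stated for the cone $\cK$.
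The second reduces mixed activations to pure pixels. It uses a separating linear functional, as is done for lower bounds on non-negative rank \cite{FP}.

\begin{proposition}\label{prop:criteria}
Let $\bW$ have rank $P$ and let $\bH\in\mathcal H_\gamma$.
\begin{itemize}
\item[(a)] If $\|t\|\le\one^\top t$ for all $t\in\cK$, the QNMF is essentially unique.
\item[(b)] Suppose that a real matrix $\bZ$ with zero diagonal satisfies
\begin{equation}\label{eq:cert}
 \bZ t\ge0\quad\text{and}\quad\|\bZ t\|<\gamma\,\one^\top\bZ t\qquad\text{for all }t\in\cK\setminus\{0\}.
\end{equation}
Then $\bT^{-1}\ge0$ for every admissible $\bT$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $t_r$ be the columns of an admissible $\bT$ and $s_r$ the rows of its inverse, so that $\sum_r t_rs_r^\top=\Id$.

(a) We have
\[
 P=\sum_r(\one^\top t_r)(\one^\top s_r)\ge\sum_r\|t_r\|\,\|s_r\|\ge\sum_r\ip{t_r,s_r}=P .
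\]
Thus $\one^\top s_r=\|s_r\|$ for all $r$, and each $s_r$ is a positive multiple of a canonical vector.

(b) Each $x_r=\bZ t_r$ lies in $\cR_\gamma$, so $\ip{s_r,x_r}\ge0$. These numbers sum to $\tr\bZ=0$, hence all vanish.
By the strict inequality in \eqref{eq:cert}, $x_r+\tau e_q\in\cR_\gamma$ for small $\tau>0$. Therefore $\ip{s_r,e_q}\ge0$.
\end{proof}

\subsection{Random sources: a sharp threshold}\label{sub:threshold}

Let $F_1,\dots,F_P$ be \emph{disjoint} sets of $L\ge1$ bands each. Draw the following quantities independently.
\begin{itemize}
\item Each vector $\Phi_{mp}\bm\mu_{mp}$ is uniform on the unit sphere if $m\in F_p$, and uniform in the unit ball otherwise.
\item Each intensity is a copy of a fixed random variable $I$, normalized so that $\E I=1$. Either $I=1$, or $I$ is supported on a compact interval of $(0,\infty)$ and has a density bounded away from zero there.
\end{itemize}
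With $z$ a standard Gaussian variable, define
\begin{equation}\label{eq:params}
 \Delta(s)=\E\big[(z+s)_+^2\big],\qquad
 \sigma^2=\tfrac65\E I^2-1,\qquad
 \rho^2=(P-1)\big((P-1)\gamma^2-1\big),
\end{equation}
where $\sigma,\rho\ge0$, and set
\begin{equation}\label{eq:Lstar}
 L^\star(\gamma)=\frac{P}{\Delta(\rho/\sigma)} .
\end{equation}

\begin{theorem}[Sharp threshold for uniqueness]\label{thm:threshold}
Fix $\eps\in(0,1)$. There is a constant $C_0$, depending only on $\eps$ and the law of $I$, with the following property.
Let $P\to\infty$, and let $L$, $M$ and $\gamma\in[1/\sqrt{P-1},1]$ depend arbitrarily on $P$, with $M\ge(L+C_0)P$.
\begin{itemize}
\item[(i)] If $L\ge(1+\eps)L^\star(\gamma)$, then with probability tending to one the QNMF $\bX=\bW\bH$ is essentially unique for all $\bH\in\mathcal H_\gamma$ simultaneously.
\item[(ii)] If $L\le(1-\eps)L^\star(\gamma)$, then with probability tending to one it fails to be essentially unique for some $\bH\in\mathcal H_\gamma$.
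\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}, which uses the lemmas of Appendix~\ref{app:tools}.
\end{proof}

\textbf{Sufficiently scattered activations.}
At $\gamma=1/\sqrt{P-1}$ we have $\rho=0$ and $L^\star=2P$.
Slightly more than $2P$ fully polarized bands per source thus make the minimum volume criterion unnecessary on the whole sufficiently scattered class.
Slightly fewer do not, however many partially polarized bands are added.

\textbf{A fixed number of bands.}
For $s\ge0$ one has
\begin{equation}\label{eq:Delta}
 s^2\le\Delta(s)\le1+s^2 .
\end{equation}
For fixed $L$, the critical purity is therefore asymptotic to
\[
 \sqrt{\frac{1+\sigma^2/L}{P-1}} .
\]
Consider equal intensities, so that the intensity data have rank one and $\sigma^2=1/5$.
A single fully polarized entry per source then suffices as soon as $\gamma\ge1.1/\sqrt{P-1}$, since $1.1^2>6/5$.
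This is within ten percent of the purity bound of \cite{Lin} for minimum volume unmixing.

\textbf{Relation with the perceptron.}
The function $1/\Delta$ is Gardner's capacity of the spherical perceptron \cite{Gardner}, and its value $2$ at the origin is Wendel's threshold \cite{Wendel}.
It appears because each fully polarized band of source $p$ gives a random linear inequality on $\cK$ that is tight at $e_p$.
The proof shows that uniqueness is decided by comparing the perceptron margin of these $L$ inequalities with $\rho$, which bounds the spread of $\cR_\gamma$ on each facet of the orthant.

\section{Conclusion}\label{sec:conclusion}

QNMF can be unique for any number of non-vanishing sources with only one fully polarized entry per source.
With pure pixels, this holds generically under the counting condition \eqref{B}.
With mixed pixels, formula \eqref{eq:Lstar} gives the number of fully polarized bands that is needed.
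That formula is asymptotic, and it concerns random sources with disjoint patterns and the worst activations of a given purity.
The threshold for overlapping patterns and the effect of noise remain open.

\appendices

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Put $j=4$ if the intensities are free and $j=3$ if they are fixed. The hypothesis is $\sum_{m\in F_p}j/d_m>1$ for all $p$.
The matrices $\bW$ under consideration form a semialgebraic manifold $\Omega$ of dimension $\sum_m(jP-d_m)$.

Summing the hypothesis over $p$ gives $P<jM$.
Each column of $\bW$ (of $\im\bW$ if $j=3$) ranges over a connected analytic manifold that spans $\R^{jM}$. It therefore avoids any given proper subspace almost everywhere.
By Fubini's theorem, almost every $\bW$ has rank $P$.
Also, for almost every $\bW$, the fully polarized entries of each band have distinct axes.
We keep only these matrices.

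If uniqueness fails for some $\bH$ with pure pixels, then $\bW=\widetilde\bW\bS$ with $\widetilde\bW\in\HS^{M\times P}$ and with $\bS\ge0$ invertible and not monomial.
Rescale the rows of $\bS$ to have sum one.
There are finitely many possible supports for $\bS$, so we may fix one.
Let $N_p$ be the support of column $p$, and let $k_p=|N_p|-1\ge0$.
Then $\bS$ ranges over a set of dimension at most $k=\sum_pk_p$, and $k\ge1$.

Fix a band $m$ and consider the $d_m$ sets $N_p$ with $m\in F_p$.
Let $x_m$ be the number of indices lying in exactly one of them, and $y_m$ the number lying in at least two.
If $m\in F_p$ and $r\in N_p$, then $\widetilde w_{mr}$ is a non-negative multiple of $w_{mp}$, by extremality.
Since the axes are distinct, $\widetilde w_{mr}=0$ for the $y_m$ shared indices.
Since $w_{mp}\ne0$, each of the $d_m$ sets contains an unshared index. Hence $x_m\ge d_m$, and
\begin{equation}\label{eq:count}
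 \sum_{p:\,m\in F_p}k_p\le(x_m-d_m)+d_my_m .
\end{equation}

Row $m$ of $\widetilde\bW$ is specified by $d_m$ axes, the intensities of the $x_m$ unshared entries, and the $P-x_m-y_m$ entries outside these sets.
When $j=3$, all intensities are already determined by $\re\widetilde\bW=(\re\bW)\bS^{-1}$.
In both cases, given $\bS$, the number of parameters of the row is at most
\[
 2d_m+(j-3)x_m+j(P-x_m-y_m)=jP-d_m-c_m,\qquad c_m=3(x_m-d_m)+jy_m .
\]
For $d_m\ge1$, \eqref{eq:count} gives $c_m\ge\min(3,j/d_m)\sum_{p:\,m\in F_p}k_p$. Therefore
\[
 \sum_mc_m\ \ge\ \sum_pk_p\sum_{m\in F_p}\min(3,j/d_m)\ >\ k .
\]
Indeed, each inner sum either contains a term equal to $3$ or equals $\sum_{m\in F_p}j/d_m>1$.

The pairs $(\widetilde\bW,\bS)$ thus lie in a semialgebraic set of dimension at most $k+\dim\Omega-\sum_mc_m<\dim\Omega$.
Semialgebraic maps do not increase dimension \cite[Sec.~2.8]{BCR}. The products $\widetilde\bW\bS$ therefore cover a null subset of $\Omega$. \hfill$\square$

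\section{Probabilistic lemmas}\label{app:tools}

From now on $n=P-1$, and ``w.h.p.'' means with probability tending to one.
Positive constants $c,C$ may change from line to line. They depend only on the law of $I$ and on the fixed parameters of each statement.

\subsection{Notation and standard tools}

A coordinate $U$ of a uniform point in the unit ball has density $\frac34(1-u^2)$ and variance $1/5$. With $I$ independent of $U$, put
\[
 \xi=1-I(1-U).
\]
This variable is bounded and centered, with variance $\sigma^2$ and a bounded density.
Below, $\bG$, $g$ and $g'$ have independent standard Gaussian entries. We use the following facts.

\emph{(T1) Concentration.}
The variables $I$ and $U$ are Lipschitz functions of a standard Gaussian variable.
For $I$, this follows from the lower bound on the density.
For $U$, the increasing transport map has derivative at most $Ce^{-x^2/2}\,\Prob(z>|x|)^{-1/2}$ at $x$, which is bounded.
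As $I$ and $U$ are bounded, $\xi$ is a Lipschitz function of two Gaussian variables.
By Gaussian concentration \cite[Thm.~5.2.2]{Vershynin}, every $1$-Lipschitz function $f$ of independent copies of $\xi$ satisfies $\Prob(|f-\E f|>u)\le2e^{-cu^2}$.

\emph{(T2) Matrix deviation} \cite[Sec.~9.1]{Vershynin}.
Let $\bB$ have $k$ rows and independent, centered, uniformly bounded entries of variance one. For any set $\mathcal T$ of unit vectors, with probability at least $1-2e^{-u^2}$,
\[
 \sup_{y\in\mathcal T}\big|\|\bB y\|-\sqrt k\big|\le C\Big(\E\sup_{y\in\mathcal T}|\ip{g,y}|+u\Big).
\]
Taking for $\mathcal T$ the whole sphere bounds the extreme singular values.

\emph{(T3) Densities} \cite{RV}.
If independent variables $X_q$ have densities at most $D$, then $\sum_qx_qX_q$ has density at most $\sqrt2D$ for every unit vector $x$.

\emph{(T4) Nets for half-spaces} \cite{BEHW}.
For each $c_0>0$ there is $C_0$ such that, w.h.p., a sample of at least $C_0P$ independent copies of a random vector of $\R^P$ meets every half-space of probability at least $c_0$.

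\emph{(T5) Gaussian comparison.}
Let $J$ be $\{0\}$ or $(-\infty,-s]$, and let $\cX\subset\R^l$ be non-empty, compact and convex. For a $k\times l$ matrix $\bA$, set
\begin{equation}\label{eq:f}
 f(\bA)=\min_{x\in\cX}\dist(\bA x,J^k)^2 .
\end{equation}
Then, for $u>0$,
\begin{equation}\label{eq:cgmt}
 \Prob\big(f(\bG)>u^2\big)\le2\,\Prob\Big(\min_{x\in\cX}\big[\dist(\|x\|g,J^k)-\ip{g',x}\big]\ge u\Big).
\end{equation}
This is the convex Gaussian min-max theorem \cite[Eq.~(21)]{TOH}. It is applied to $\dist(v,J^k)=\max_{\|y\|\le1}\ip{y,v}$ in the first case, and to $\dist(v,J^k)=\max_{\|y\|\le1,\,y\ge0}\ip{y,v+s\one}$ in the second.

\subsection{Effect of the partially polarized bands}

Let $\bm\xi$ be a vector of $P$ independent copies of $\xi$.
The splitting in the next lemma follows Montgomery-Smith's treatment of Rademacher sums \cite{MS}.

\begin{lemma}\label{lem:local}
Fix $c_0>0$ and $\delta\in(0,1/2]$. If $C_0$ is large enough and $M\ge(L+C_0)P$, then w.h.p.\ every $t\in\cK$ has the following properties.
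\begin{itemize}
\item[(a)] $\one^\top t\ge\theta$ for every $\theta$ such that $\Prob(\ip{\bm\xi,t}\ge\theta)\ge c_0$.
\item[(b)] $t=a+b$ for some $a,b$ with $(1-\delta)\big(\|a\|_1+\|b\|/\delta\big)\le\one^\top t$.
\end{itemize}
In particular, $\one^\top t>0$ on $\cK\setminus\{0\}$, and $\bW$ has rank $P$.
\end{lemma}
\begin{proof}
Fix a unit vector $\bm\nu$. For each band $m$ outside $\bigcup_pF_p$, let $\bm\xi_m$ have coordinates $1-I_{mq}(1-\ip{\bm\nu,\Phi_{mq}\bm\mu_{mq}})$.
These are at least $C_0P$ independent copies of $\bm\xi$. By \eqref{eq:halfspace}, $\ip{\bm\xi_m,t}\le\one^\top t$ on $\cK$. So (a) follows from (T4).

For (b), let $\|t\|=1$. Let $a$ keep the coordinates of $t$ of modulus greater than a small constant $\tau$, and let $b=t-a$.
The events $\xi>1-\delta/2$ and $\xi<-1+\delta/2$ have positive probability, and $a$ has at most $\tau^{-2}$ non-zero coordinates.
Hence $\ip{\bm\xi,a}\ge(1-\delta/2)\|a\|_1$ with probability bounded below in terms of $\delta$ and $\tau$.

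We claim that $\ip{\bm\xi,b}\ge\|b\|/\delta-\delta/2$ also has probability bounded below.
Define $b_0$ by $b_0(1/\delta+2\sigma)=\delta/2$.
If $\|b\|\le b_0$, the claim follows from Chebyshev's inequality $\Prob(\ip{\bm\xi,b}\ge-2\sigma\|b\|)\ge3/4$.
If $\|b\|>b_0$, the Berry--Esseen theorem gives
\[
 \Prob\big(\ip{\bm\xi,b}\ge\|b\|/\delta\big)\ge\Prob\big(z\ge1/(\sigma\delta)\big)-C\tau/b_0,
\]
which is a positive constant for small $\tau$.

The two events are independent, and $\|a\|_1+\|b\|/\delta\ge1$.
Thus $\ip{\bm\xi,t}\ge(1-\delta)(\|a\|_1+\|b\|/\delta)$ with probability bounded below uniformly in $t$ and $P$.
Apply (a), decreasing $c_0$ if necessary.
\end{proof}

\subsection{Margins of a random matrix}

The next two lemmas give the form of Gardner's formula that we need, and we do not claim them as new.
The Gaussian argument goes back to Stojnic \cite{Stojnic}, and the replacement argument is Lindeberg's, as used in \cite{KM}. Universality of margins is studied in \cite{MRSS}.
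We give proofs because $\xi$ need not be symmetric and we need bounded weights.

\begin{lemma}\label{lem:univ}
Let $\bA$ have independent entries distributed as $\xi/\sigma$.
In \eqref{eq:f}, let $l\to\infty$ with $k/l$, $l/k$ and $s$ bounded, and let $\cX\subset[-R/\sqrt l,R/\sqrt l]^l$ with $R$ fixed.
Then $\E f(\bA)=\E f(\bG)+o(l)$.
\end{lemma}
\begin{proof}
Fix $\tau\in(0,1)$ and $\beta>0$. Let $\mathcal N\subset\cX$ be a $\tau$-net with at most $(1+2R/\tau)^l$ points.
Put $\ell(y)=\E\dist(y+\tau z,J)^2$. Then $0\le\ell(y)-\dist(y,J)^2\le\tau^2$, and
\[
 |\ell'|\le2\sqrt\ell,\qquad|\ell''|\le2,\qquad|\ell'''|\le2/\tau .
\]
With $a_i$ the rows of $\bA$, define
\[
 \tilde f(\bA)=-\frac1\beta\log\sum_{x\in\mathcal N}\exp\Big(-\beta\sum_i\ell(\ip{a_i,x})\Big).
\]
Restricting to $\mathcal N$ changes $\sqrt{f(\bA)}$ by at most $\tau\|\bA\|$. Moreover $f(\bA)\le C(l+\|\bA\|^2)$ and $\E\|\bA\|^2\le Cl$. Hence
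\begin{equation}\label{eq:smooth}
 \E|f(\bA)-\tilde f(\bA)|\le Cl\big(\tau+\beta^{-1}\log(1+2R/\tau)\big),
\end{equation}
and the same bound holds for $\bG$.

Let $[\,\cdot\,]$ denote the Gibbs average over $x\in\mathcal N$ associated with $\tilde f$, and write $\ell_i=\ell(\ip{a_i,x})$. With $\partial$ the derivative in $a_{ij}$,
\[
 \partial^3\tilde f=[\partial^3\ell_i]-3\beta\big([\partial\ell_i\,\partial^2\ell_i]-[\partial\ell_i][\partial^2\ell_i]\big)+\beta^2\big[(\partial\ell_i-[\partial\ell_i])^3\big].
\]
Since $|x_j|\le R/\sqrt l$, this gives $|\partial^3\tilde f|\le C_{\tau,\beta}\,l^{-3/2}(1+[\ell_i^{3/2}])$.

The Gibbs measure is obtained from the one without row $i$ by the weight $e^{-\beta\ell_i}$, which decreases in $\ell_i$.
By Chebyshev's association inequality, $[\ell_i^{3/2}]$ is at most the average of $\ell_i^{3/2}\le C(1+|\ip{a_i,x}|^3)$ under the measure without row $i$.
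That measure is independent of $a_i$. Consequently, when $a_{ij}$ is fixed at a value $y$,
\[
 \E|\partial^3\tilde f|\le C_{\tau,\beta}\,l^{-3/2}(1+|y|^3).
\]
This remains true if some of the other entries are Gaussian.

Now replace the $kl$ entries by Gaussian ones, one at a time. The first two moments agree, so Taylor's formula gives $|\E\tilde f(\bA)-\E\tilde f(\bG)|\le C_{\tau,\beta}\sqrt l$.
Combine this with \eqref{eq:smooth}, divide by $l$, and let $l\to\infty$, $\beta\to\infty$ and $\tau\to0$ in this order.
\end{proof}

Let $\Lambda$ be the set of probability vectors in $\R^L$, and let $\Lambda_R=\{\lambda\in\Lambda:1/R\le L\lambda_m\le R\text{ for all }m\}$.

\begin{lemma}\label{lem:margin}
Let $\bA$ be $L\times n$ with independent entries distributed as $\xi/\sigma$, and let $\alpha=L/n$.
Fix $\eta\in(0,1)$, and suppose that $\eta\le\alpha\le1/\eta$ and $0\le s\le1/\eta$.
\begin{itemize}
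\item[(a)] If $\alpha\Delta(s)\ge1+\eta$, then $\E\min_{\lambda\in\Lambda_R}\|\bA^\top\lambda\|^2\le s^2+o(1)$ for some $R=R(\eta)$.
\item[(b)] If $\alpha\Delta(s)\le1-\eta$, then $\min_{\lambda\in\Lambda}\|\Pi\bA^\top\lambda\|\ge s$ with probability $1-o(1/n)$.
\item[(c)] If $\alpha\ge2+\eta$, then with probability $1-o(1/n)$ we have $\max_m(\bA x)_m\ge c\|x\|$ for all $x\in\R^n$.
\end{itemize}
If instead $\alpha\to0$, then $\min_{\lambda\in\Lambda}\|\Pi\bA^\top\lambda\|\ge(1-o(1))\sqrt{n/L}$ with probability $1-o(1/n)$.
\end{lemma}
\begin{proof}
(a) Apply \eqref{eq:cgmt} to the transposed matrix, with $J=\{0\}$ and $\cX=\sqrt L\,\Lambda_R$.
Let $\psi(z)$ be $z+s$ clipped to $[R^{-1/2},R^{1/2}]$, and choose $\lambda\in\Lambda_R$ with $\lambda_m$ proportional to $\psi(g'_m)$.
By the law of large numbers, up to an error that tends to zero in probability,
\[
 \|\lambda\|\,\|g\|-\ip{g',\lambda}=\frac{\sqrt{\E\psi(z)^2/\alpha}-\E[z\psi(z)]}{\E\psi(z)} .
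\]
Since $\E[z(z+s)_+]=\Delta(s)-s\,\E(z+s)_+$, the right side converges as $R\to\infty$, uniformly in $(\alpha,s)$, to
\[
 s-\frac{\Delta(s)-\sqrt{\Delta(s)/\alpha}}{\E(z+s)_+}\le s-c .
\]
Fix $R$ large. Then $f(\bG)/L\le s^2+o(1)$ w.h.p.
The bound $f(\bG)\le R^2\|\bG\|^2$ gives uniform integrability, so the same holds in expectation. Lemma~\ref{lem:univ} transfers it to $\bA$.

(b) Choose $s'=s+c$ with $\alpha\Delta(s')\le1-\eta/2$. Take $J=(-\infty,-s']$ and
\[
 \cX=\{x\perp\one:\ \|x\|\le1,\ \|x\|_\infty\le R/\sqrt n\}.
\]
Clip the coordinates of $g'$ to $[-R/4,R/4]$, apply $\Pi$, and normalize to get a unit vector $x$.
For large fixed $R$, w.h.p.\ $x\in\cX$ and $\ip{g',x}\ge\sqrt{(1-\eta/4)n}$. On the other hand, $\dist(g,J^L)^2=L\Delta(s')+o(n)$ w.h.p.
By \eqref{eq:cgmt}, $f(\bG)=0$ w.h.p.
Uniform integrability and Lemma~\ref{lem:univ} give $\E f(\bA)=o(n)$.

The function $\sqrt f$ is $1$-Lipschitz. By (T1), for each fixed $\tau>0$, we have $f(\bA)\le\tau^2n$ with probability $1-o(1/n)$.
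Testing against a minimizer $x\in\cX$ gives, for all $\lambda\in\Lambda$,
\begin{equation}\label{eq:spread}
 \|\Pi\bA^\top\lambda\|\ge-\ip{\lambda,\bA x}\ge s'-\tau\sqrt n\,\|\lambda\| .
\end{equation}

It remains to treat vectors $\lambda$ of large norm.
Pair the columns of $\bA$, and let the $\lfloor n/2\rfloor$ rows of $\bB$ be their differences divided by $\sqrt2$. Then $\|\Pi\bA^\top\lambda\|\ge\|\bB\lambda\|$.
For $\mathcal T=\{y:\|y\|=1,\ \|y\|_1\le\sqrt n/K\}$ and any $\theta>0$,
\[
 \E\sup_{y\in\mathcal T}|\ip{g,y}|\le\theta\sqrt n/K+\sqrt{L\,\E(|z|-\theta)_+^2}.
\]
Choose $\theta$ large, and then $K\ge2/\eta$ large. By (T2), with probability $1-o(1/n)$, $\|\bB y\|\ge\sqrt n/2$ on $\mathcal T$.
If $\|\lambda\|\ge K/\sqrt n$, this gives $\|\bB\lambda\|\ge K/2\ge s$.
For the other $\lambda$, use \eqref{eq:spread} with $\tau=(s'-s)/K$.

(c) For a fixed unit $x$, (T3) and the volume of the $\ell_1$ ball give $\Prob(\|\bA x\|_1\le2\tau L)\le(C\tau)^L$.
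By (T2), with probability $1-o(1/n)$, the map $x\mapsto\|\bA x\|_1$ is $CL$-Lipschitz.
A net of mesh $\tau/C$ on the sphere has at most $(3C/\tau)^{L/2}$ points, since $n\le L/2$.
For a small fixed $\tau$, a union bound thus gives $\|\bA x\|_1\ge\tau L$ for all unit $x$, with probability $1-o(1/n)$.

Apply (a) with $s=0$ and $\eta/2$ in place of $\eta$, noting that $\Delta(0)=1/2$.
The function $\min_{\Lambda_R}\|\bA^\top\lambda\|$ is $R/\sqrt L$-Lipschitz.
By (T1), with probability $1-o(1/n)$, some $\lambda\in\Lambda_R$ has $\|\bA^\top\lambda\|\le\tau/(2R)$.
For unit $x$ and $y=\bA x$ we obtain
\[
 \frac\tau R\le\sum_m\lambda_m|y_m|=2\sum_m\lambda_m(y_m)_+-\ip{\bA^\top\lambda,x}\le2\max_m(y_m)_++\frac\tau{2R},
\]
which proves (c).

Finally, let $\alpha\to0$. By (T2) and (T1), with probability $1-o(1/n)$, we have $\|\bA^\top\lambda\|\ge(1-o(1))\sqrt n\,\|\lambda\|$ for all $\lambda$, and $\|\bA\one\|/\sqrt n=o(\sqrt n)$.
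The last claim follows from $\|\Pi\bA^\top\lambda\|\ge\|\bA^\top\lambda\|-\|\lambda\|\,\|\bA\one\|/\sqrt n$ and $\|\lambda\|\ge1/\sqrt L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

For each source $p$, let $\bA_p$ be the $L\times n$ matrix with entries
\[
 1-I_{mq}\big(1-\ip{\bm\mu_{mp},\Phi_{mq}\bm\mu_{mq}}\big),\qquad m\in F_p,\ q\ne p,
\]
and denote its rows by $\bm\xi_m$.
By rotation invariance and disjointness of the $F_p$, all the entries of $\bA_1,\dots,\bA_P$ are independent copies of $\xi$.
For $m\in F_p$ and $t\in\R^P$,
\begin{equation}\label{eq:tangent}
 \re(\bW t)_m-\ip{\bm\mu_{mp},\im(\bW t)_m}=\ip{\one-\bm\xi_m,t_{-p}} .
\end{equation}
By \eqref{eq:halfspace}, this quantity is non-negative on $\cK$.

\subsection{Uniqueness when $L\ge(2+\eps)P$}

Apply Lemma~\ref{lem:margin}(c) to the first $\lceil(2+\eps)n\rceil$ rows of each $\bA_p$. W.h.p.,
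\begin{equation}\label{eq:surround}
 \max_{m\in F_p}\ip{\bm\xi_m,x}\ge c_1\|x\|\qquad\text{for all }p\text{ and all }x\in\R^n,
\end{equation}
with a constant $c_1>0$. Take $\delta\le1/2$ with $\sqrt{2\delta}\le c_1$.
By Proposition~\ref{prop:criteria}(a), it suffices to show that $\one^\top t\ge1$ for every unit $t\in\cK$. There are three cases.

Suppose that $\|t\|_\infty\le1-\delta$. Lemma~\ref{lem:local}(b) gives
\[
 1=\ip{t,a}+\ip{t,b}\le(1-\delta)\|a\|_1+\|b\|\le\one^\top t .
\]

Suppose that $t_p>1-\delta$ for some $p$, and put $y=\|t_{-p}\|\le\sqrt{2\delta}$. By \eqref{eq:tangent} and \eqref{eq:surround},
\[
 \one^\top t\ge t_p+c_1y\ge1-y^2+c_1y\ge1 .
\]

Suppose that $t_p<-(1-\delta)$ for some $p$.
If $I=1$, then \eqref{eq:halfspace} with $\bm\nu=-\bm\mu_{mp}$ gives $\one^\top t\ge|t_p|+\ip{\bm\xi_m,-t_{-p}}$ for $m\in F_p$, and the previous computation applies.
If $I$ is not constant, then $\Prob(\xi\le-1-c_2)>0$ for some $c_2>0$.
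By Chebyshev's inequality, with probability at least $\frac34\Prob(\xi\le-1-c_2)$,
\[
 \ip{\bm\xi,t}\ge(1-\delta)(1+c_2)-2\sigma\sqrt{2\delta}.
\]
The right side is at least $1$ if $\delta$ was chosen small enough. Lemma~\ref{lem:local}(a) then gives $\one^\top t\ge1$.

\subsection{Uniqueness when $(1+\eps)L^\star(\gamma)\le L<(2+\eps)P$}

Decreasing $\gamma$ enlarges $\mathcal H_\gamma$. Since $L\Delta(0)<(1+\eps)P$, we may assume that
\[
 L\,\Delta(\rho/\sigma)=(1+\eps)P .
\]
Then $\Delta(\rho/\sigma)\ge(1+\eps)/(2+\eps)>\Delta(0)$, so $\rho\ge c$.
Put $\kappa=\sqrt{1+\rho^2}$. By \eqref{eq:Delta}, $c\sqrt{P/L}\le\kappa\le C\sqrt{P}$.
We construct a matrix $\bZ$ that satisfies \eqref{eq:cert}.

\textbf{Combining the inequalities of one source.}
We claim that there is a map $\zeta:\R^{L\times n}\to\R^n$ with three properties:
\begin{itemize}
\item it is $C/\sqrt L$-Lipschitz and commutes with permutations of the columns;
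\item with probability $1-o(1/P)$, $\zeta(\bA_p)$ is a convex combination of the rows of $\bA_p$;
\item $\E\|\zeta(\bA_p)\|^2\le(1-c)\rho^2$ for large $P$.
\end{itemize}

If $L\le\eps P/2$, take the average of the rows. Its mean squared norm is $\sigma^2n/L$, whereas \eqref{eq:Delta} gives $\rho^2\ge(1+\eps/2)\sigma^2P/L$.

If $L>\eps P/2$, then $\rho$ is bounded. Lemma~\ref{lem:margin}(a) applies with $s=(1-c)\rho/\sigma$ for a small $c$, and provides a constant $R$.
For a small constant $\vartheta>0$, let $\lambda(\bA)$ minimize
\[
 \|\bA^\top\lambda\|^2+\vartheta L\|\lambda\|^2
\]
over $\Lambda_R$. Put $\zeta(\bA)=\bA^\top\lambda(\bA)$ on the set $\{\|\bA\|\le C\sqrt L\}$. By (T2), this set contains $\bA_p$ with probability $1-o(1/P)$.

The objective is $2\vartheta L$-strongly convex. Its gradients for two matrices $\bA,\bA'$ of this set differ by at most $C\|\bA-\bA'\|$ on $\Lambda_R$.
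Hence $\|\lambda(\bA)-\lambda(\bA')\|\le C\|\bA-\bA'\|/(\vartheta L)$. It follows that $\zeta$ is bounded and $C/\sqrt L$-Lipschitz on the set.
Extend it by first projecting onto this convex set in the Frobenius norm, which preserves the Lipschitz constant and the symmetry.
The penalty is at most $\vartheta R$, so $\E\|\zeta(\bA_p)\|^2\le\sigma^2s^2+\vartheta R+o(1)$. This proves the claim for small $\vartheta$.

\textbf{The matrix $\bZ$.}
Let row $p$ of $\bZ$ be zero on the diagonal and equal to $\one-\zeta(\bA_p)$ elsewhere. By \eqref{eq:tangent}, w.h.p.\ $\bZ t\ge0$ on $\cK$.

The coordinates of $\zeta(\bA_p)$ are exchangeable. Their common mean $\omega$ is zero in the first case above, and satisfies $n\omega^2\le\rho^2\le C$ in the second. Write
\[
 \bZ=(1-\omega)\one\one^\top-\bY,\qquad\bY=(1-\omega)\Id+\bm\Xi,
\]
where $\bm\Xi$ has zero diagonal and off-diagonal rows $\zeta(\bA_p)-\omega\one$.
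These rows are independent and centered. By (T1), they are sub-Gaussian vectors with constant $C/\sqrt L$.
The usual net argument \cite[Sec.~4.4]{Vershynin} gives $\|\bm\Xi\|\le C\sqrt{P/L}$ w.h.p.

Each column of $\bm\Xi$ has $n$ independent off-diagonal entries. By exchangeability, each has variance at most $(1-c)\rho^2/n$.
By the Bernstein and Hoeffding inequalities, w.h.p.\ all columns have squared norm at most $(1-c)\rho^2+o(P/L)$ and sum $o(P)$.
Since $\rho\ge c$, there is a constant $c_3>0$ such that, w.h.p.,
\begin{equation}\label{eq:Y}
 \|\bY\|\le C\kappa,\qquad\max_q\|\bY e_q\|\le(1-c_3)\kappa,\qquad\max_q|\one^\top\bY e_q|=o(P).
\end{equation}

\textbf{Verification of \eqref{eq:cert}.}
Apply Lemma~\ref{lem:local}(b) with a small constant $\delta$. Let $t\in\cK\setminus\{0\}$, scaled so that $\one^\top t=1$.
Then $t=a+b$ with $\|a\|_1\le1+2\delta$ and $\|b\|\le2\delta$.
Put $x=\bZ t$ and $\bar x=\one^\top x/P$. From \eqref{eq:Y} and $\kappa\le C\sqrt P$,
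\[
 \|\Pi x\|\le\|\bY t\|\le(1-c_3+C\delta)\kappa,\qquad\bar x\ge1-C\delta-o(1),
\]
where $C$ does not depend on $\delta$. For small $\delta$, we get $\bar x>0$ and $\|\Pi x\|<\kappa\bar x$.
By \eqref{eq:params}, $\gamma^2P^2=P^2/n+\rho^2P^2/n^2\ge P+\kappa^2$. Therefore
\[
 \|x\|^2=P\bar x^2+\|\Pi x\|^2<(P+\kappa^2)\bar x^2\le\gamma^2(\one^\top x)^2,
\]
and \eqref{eq:cert} holds.

By Proposition~\ref{prop:criteria}(b), every $\bT$ that is admissible for some $\bH\in\mathcal H_\gamma$ has $\bT^{-1}\ge0$. It is therefore also admissible for $\bH=\Id$.
Our pattern has $\sum_{m\in F_p}1/d_m=L>1/3$.
Conditionally on the intensities, Theorem~\ref{thm:generic} shows that almost surely all such $\bT$ are monomial. This completes the proof of (i).

\subsection{Non-uniqueness when $L\le(1-\eps)L^\star(\gamma)$}

We construct an infinitesimal motion, in the spirit of \cite{KK}, that satisfies every active constraint strictly.
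Here $L\le2P$, so by passing to subsequences we may assume that $L/P$ converges.

\textbf{One direction for each source.}
There is a constant $\eta>0$ such that, w.h.p.,
\begin{equation}\label{eq:gap}
 \min_{\lambda\in\Lambda}\|\Pi\bA_p^\top\lambda\|\ge(1+\eta)\rho+\eta\qquad\text{for all }p .
\end{equation}
If $L/P\to0$, this follows from the last claim of Lemma~\ref{lem:margin}, since $\rho^2\le(1-\eps)\sigma^2P/L$.
Otherwise $\rho$ is bounded, and it follows from Lemma~\ref{lem:margin}(b) with $s=\rho/\sigma+c$ for a small $c$.

Let $\zeta_p$ be the point of least norm in $\Pi\bA_p^\top\Lambda$. Put $x_p=-\zeta_p/\|\zeta_p\|$, or $x_p=0$ if $\zeta_p=0$.
By the nearest point property, \eqref{eq:gap} gives
\begin{equation}\label{eq:xp}
 -\ip{\bm\xi_m,x_p}\ge(1+\eta)\rho+\eta\qquad\text{for all }m\in F_p .
\end{equation}
Write $x_{qp}$, $q\ne p$, for the coordinates of $x_p$, and set $x_{pp}=0$.
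The vectors $x_p$ are independent. The coordinates $x_{qp}$, $q\neq p$, are exchangeable and sum to zero, so $\E x_p=0$.

\textbf{The motion.}
Define
\[
 v_q=\sum_px_{qp},\qquad r_q=\Big(\sum_px_{qp}^2\Big)^{1/2},\qquad u_q=v_q+\rho\,r_q+\frac\eta2 .
\]
Then $\one^\top v=0$, $\|r\|^2\le P$ and $\E\|v\|^2\le P$. In particular $\|v\|\le P^{3/4}$ w.h.p.
Let $\bD$ have zero diagonal and entries $D_{qp}=x_{qp}-u_q/n$ for $q\ne p$.

We first check the activations. Let $h\in\cR_\gamma\setminus\{0\}$ have $h_q=0$, and scale it so that $\one^\top h=n$.
Then $h_{-q}=\one+y$ with $y\perp\one$ and $\|y\|^2\le\gamma^2n^2-n=\rho^2$. Hence
\begin{equation}\label{eq:rows}
 (\bD h)_q=v_q-u_q+\sum_{p\ne q}x_{qp}y_p\le v_q-u_q+\rho\,r_q=-\eta/2 .
\end{equation}

We next check the sources. For $m\in F_p$,
\begin{equation}\label{eq:cols}
 \ip{\one-\bm\xi_m,(\bD e_p)_{-p}}=-\ip{\bm\xi_m,x_p}-\frac1n\sum_{q\ne p}u_q+\frac1n\ip{\bm\xi_m,u_{-p}} .
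\end{equation}
The bounds on $v$ and $r$ give $\frac1n\sum_{q\ne p}u_q\le\rho+\eta/2+o(1+\rho)$.
For the last term, let $u^{(p)}$ be defined like $u$, with $x_p$ replaced by zero. It is independent of $\bA_p$, and
\[
 \|u-u^{(p)}\|\le1+\rho,\qquad\|u^{(p)}\|\le C(1+\rho)P^{3/4}\quad\text{w.h.p.}
\]
By Hoeffding's inequality, w.h.p.\ $|\ip{\bm\xi_m,u^{(p)}_{-p}}|\le\|u^{(p)}\|\log P$ for all the $LP\le2P^2$ pairs $(m,p)$ with $m\in F_p$.
As $\|\bm\xi_m\|\le C\sqrt P$, the last term of \eqref{eq:cols} is $o(1+\rho)$, uniformly in $m$ and $p$.
With \eqref{eq:xp}, we conclude that w.h.p.\ \eqref{eq:cols} is at least $\eta\rho+\eta/2-o(1+\rho)>0$ for all $p$ and all $m\in F_p$.

\textbf{A second factorization.}
Fix a realization with these properties. Put $\bT=\Id+\tau\bD$ and $\bS=\bT^{-1}=\Id-\tau\bD+O(\tau^2)$ for small $\tau>0$.

If $m\notin F_p$, then $w_{mp}$ is interior to $\HS$, so $(\bW\bT)_{mp}\in\HS$ for small $\tau$.
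If $m\in F_p$, the function $\re(\bW\bT)_{mp}-|\im(\bW\bT)_{mp}|$ vanishes at $\tau=0$. By \eqref{eq:tangent}, its derivative there is the positive number \eqref{eq:cols}.
Thus $\bW\bT\in\HS^{M\times P}$ for small $\tau$.

On the compact set $\{h\in\cR_\gamma:\one^\top h=n\}$, we have $(\bS h)_q=h_q-\tau(\bD h)_q+O(\tau^2)$.
For small $\tau$, this is positive near $\{h_q=0\}$ by \eqref{eq:rows}, and elsewhere because $h_q$ is bounded below.
So every row $s_q$ of $\bS$ is strictly positive on $\cR_\gamma\setminus\{0\}$. As $\cR_\gamma\supset\cR_{1/\sqrt n}$, duality gives $\|s_q\|<\one^\top s_q$.

Let the columns of $\bH$ generate the polyhedral cone $\{h\ge0:\bS h\ge0\}$, which contains $\cR_\gamma$.
Its dual cone is generated by the $e_p$ and the $s_q$.
By the triangle inequality, every $y$ in the dual cone has $\|y\|\le\one^\top y$, with equality only if $y$ is a multiple of some $e_p$. Hence $\bH\in\mathcal H_\gamma$.

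Finally, $\bT$ is admissible for this $\bH$. It is not monomial, because its diagonal entries equal $1$ and $\bD\ne0$. This proves (ii). \hfill$\square$

\begin{thebibliography}{99}

\bibitem{FMB} J.~Flamant, S.~Miron, and D.~Brie, ``Quaternion non-negative matrix factorization: definition, uniqueness and algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1903.10593.

\bibitem{Laurberg} H.~Laurberg, M.~G. Christensen, M.~D. Plumbley, L.~K. Hansen, and S.~H. Jensen, ``Theorems on positive data: on the uniqueness of NMF,'' \emph{Comput. Intell. Neurosci.}, art.~764206, 2008.

\bibitem{DS} D.~Donoho and V.~Stodden, ``When does non-negative matrix factorization give a correct decomposition into parts?'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~16, 2003.

\bibitem{HSS} K.~Huang, N.~D. Sidiropoulos, and A.~Swami, ``Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.

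\bibitem{Fu} X.~Fu, K.~Huang, and N.~D. Sidiropoulos, ``On identifiability of nonnegative matrix factorization,'' \emph{IEEE Signal Process. Lett.}, vol.~25, 2018.

\bibitem{Lin} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A.~Ambikapathi, ``Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case,'' \emph{IEEE Trans. Geosci. Remote Sens.}, vol.~53, 2015.

\bibitem{KK} R.~Krone and K.~Kubjas, ``Uniqueness of nonnegative matrix factorizations by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~42, 2021.

\bibitem{DHKM} K.~Dawson, S.~Ho\c{s}ten, K.~Kubjas, and L.~Mets\"alampi, ``Uniqueness of size-2 positive semidefinite matrix factorizations,'' arXiv:2410.18891, 2024.

\bibitem{PanNg} J.~Pan and M.~K. Ng, ``Separable quaternion matrix factorization for polarization images,'' \emph{SIAM J. Imaging Sci.}, vol.~16, 2023. arXiv:2207.14039.

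\bibitem{FP} H.~Fawzi and P.~A. Parrilo, ``Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank,'' \emph{Math. Program.}, vol.~158, 2016.

\bibitem{Gardner} E.~Gardner, ``The space of interactions in neural network models,'' \emph{J. Phys. A}, vol.~21, 1988.

\bibitem{Wendel} J.~G. Wendel, ``A problem in geometric probability,'' \emph{Math. Scand.}, vol.~11, 1962.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.

\bibitem{RV} M.~Rudelson and R.~Vershynin, ``Small ball probabilities for linear images of high-dimensional distributions,'' \emph{Int. Math. Res. Not.}, no.~19, 2015.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.

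\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi, ``The Gaussian min-max theorem in the presence of convexity,'' arXiv:1408.4837. See also ``Regularized linear regression: a precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.

\bibitem{MS} S.~J. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.}, vol.~109, 1990.

\bibitem{Stojnic} M.~Stojnic, ``Another look at the Gardner problem,'' arXiv:1306.3979, 2013.

\bibitem{KM} S.~B. Korada and A.~Montanari, ``Applications of the Lindeberg principle in communications and statistical learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{MRSS} A.~Montanari, F.~Ruan, B.~Saeed, and Y.~Sohn, ``Universality of max-margin classifiers,'' arXiv:2310.00176, 2023.

\end{thebibliography}

\end{document}
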